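# Semidefinite Relaxations That Are Exact up to the Radius for Trust-Region Subproblems with Two Intersecting Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region subproblem with linear cuts has an exact semidefinite relaxation when the cuts are parallel or, more generally, do not intersect in the ball. We show that two arbitrary cuts can be handled at the price of an arbitrarily small change in the radius. Every point of the moment relaxation of order $O(\varepsilon^{-5})$ is a convex combination of rank-one points that satisfy both cuts exactly and have norm at most $1+\varepsilon$. The order depends on neither the dimension nor the cuts. The usual SOC-RLT relaxation has the same property with norm at most 2, and this constant is sharp. Relaxations of the same accuracy $1+\varepsilon$ exist for any number of cuts, provided that no three are active at a feasible point. If three facets meet in the open ball and the dimension is at least four, then no objective-independent semidefinite relaxation has the property for any finite radius.

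**Keywords:** trust-region subproblem, semidefinite programming, second-order cone programming, moment relaxations.

**Mathematics Subject Classification:** 90C20, 90C22, 90C26.

## 1 Introduction

The *trust-region subproblem* (TRS) asks for the minimum of a possibly nonconvex quadratic function on a Euclidean ball. We are concerned with its extension by cuts $\ell_i(x)\ge0$, $i=1,\dots,m$, where each $\ell_i$ is affine and nonconstant:

$$v(\rho):=\min\{x^TQx+c^Tx: x\in F_\rho\},\qquad F_\rho:=P\cap B_\rho .$$

Here $P\subseteq\mathbb R^n$ is the polyhedron defined by the cuts and $B_\rho:=\{x:\|x\|\le\rho\}$. The problem of interest has $\rho=1$, and we assume throughout that $F_1$ has nonempty interior.

Write $\hat x:=(1;x)$, and let $\mathcal C_\rho$ be the convex cone generated by the matrices $\hat x\hat x^T$ with $x\in F_\rho$. This cone is closed, and a description of $\mathcal C_1$ gives a convex formulation for all objectives at once. For two cuts, the standard outer approximation of $\mathcal C_\rho$ is the *SOC-RLT relaxation*

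$$\mathcal R_\rho:=\{Y\succeq0:\ J_\rho\bullet Y\ge0,\ \ Y\ell_1\in L_\rho,\ \ Y\ell_2\in L_\rho,\ \ \ell_1^TY\ell_2\ge0\}.$$

In this formula $\ell_i$ is the vector with $\ell_i(x)=\ell_i^T\hat x$, $J_\rho:=\operatorname{Diag}(\rho^2,-1,\dots,-1)$, and $L_\rho:=\{(x_0;x):\|x\|\le\rho x_0\}$.

Sturm and Zhang [19] proved that the relaxation of this type is exact for one cut. Burer and Anstreicher [8, Theorem 2] proved $\mathcal R_1=\mathcal C_1$ for two parallel cuts. They also exhibited a gap for intersecting cuts and asked how to close it. Burer and Yang [9] extended exactness to any number of cuts, no two of which are active at the same feasible point. Later exact descriptions cover non-intersecting ellipsoidal hollows [22] and the intersection of two balls [7, 14].

Less is known when the cuts intersect. For fixed $m$ the problem can be solved in polynomial time by enumerating faces [5], but this does not describe $\mathcal C_1$. There are exactness conditions that involve the objective [12, 13], additional valid inequalities [10], and studies of when the gap for two cuts can be eliminated [21]. General convergence rates for the moment hierarchy of Lasserre [15], such as those in [20], bound an additive error in the objective.

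In this paper we allow no error in the objective or in the cuts, and relax only the radius. Call a convex set $\mathcal K$ *$\rho$-exact* if

$$\mathcal C_1\subseteq\mathcal K\subseteq\mathcal C_\rho .$$

Let $r(\mathcal K)$ be the minimum of the linearized objective over the matrices in $\mathcal K$ with $Y_{00}=1$. For a $\rho$-exact set, $v(\rho)\le r(\mathcal K)\le v(1)$ for every $(Q,c)$. Measuring a relaxation by an inflation factor is familiar from robust optimization [4]. Here the inflation leaves $P$ untouched, which suits trust-region methods, where the cuts are data and the radius is a parameter of the algorithm.

In Section 2 we prove that $\mathcal R_1$ is 2-exact for every pair of cuts, and that no smaller constant works for all pairs. Section 3 contains the main result: for two arbitrary cuts and $0<\varepsilon\le1$, the moment relaxation of order $O(\varepsilon^{-5})$ is $(1+\varepsilon)$-exact. Its size is polynomial in $n$ for fixed $\varepsilon$. It is contained in $\mathcal R_1$, so it remains exact for parallel or non-intersecting cuts. In Section 4 we construct $(1+\varepsilon)$-exact semidefinite relaxations for any number of cuts of which no three are active at a feasible point. We also show that, for $n\ge4$, three facets meeting in the open ball rule out a $\rho$-exact semidefinite relaxation for every $\rho$.

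Thus any tolerance in the radius raises the number of cuts that may meet from one, as in [8, 9], to two, and for $n\ge4$ no tolerance raises it to three. We make no claim about $\rho=1$ for two intersecting cuts. Our bound on the order is not optimized and is not meant for computation.

**Notation.** Coordinates of $\mathbb R^{n+1}$ are indexed from 0, and $X\bullet Y:=\operatorname{trace}(XY)$. We identify an affine function with its coefficient vector, and a quadratic function $f$ with the symmetric matrix satisfying $f(x)=f\bullet\hat x\hat x^T$. For $Y\succeq0$ with $Y_{00}>0$, the set $\Pi(Y):=\{x:\hat x\in\operatorname{Range}(Y)\}$ is an affine subspace of dimension $\operatorname{rank}(Y)-1$. A set is *SDP-representable* if it is a linear image of the feasible set of a semidefinite program.

## 2 TRS with two cuts: the SOC-RLT relaxation

In this section and the next, $m=2$. We begin with tools that both sections use. Two known facts are needed.

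**Proposition 1** ([19]; see also [8, Lemma 1]). *If $Y\succeq0$ and $J_\rho\bullet Y\ge0$, then $Y$ is a nonnegative combination of matrices $\hat x\hat x^T$ with $x\in B_\rho$.*

**Proposition 2** ([16]). *A positive semidefinite, entrywise nonnegative matrix of order at most four equals $AA^T$ for some entrywise nonnegative $A$.*

Let $0\ne Y\in\mathcal R_\rho$. The points that receive positive weight in Proposition 1 lie in $\Pi(Y)\cap B_\rho$. Moreover, each $Y\ell_i$ is a nonnegative multiple of some $\hat z$ with $z\in\Pi(Y)\cap B_\rho$. Hence, for affine functions $s,s'$ that are nonnegative on $\Pi(Y)\cap B_\rho$,

$$s^TYs'\ge0,\qquad s^TY\ell_1\ge0,\qquad s^TY\ell_2\ge0. \tag{1}$$

The first lemma uses Proposition 2 in the manner of [1]. The second is a dimension count in the manner of [17].

**Lemma 1.** *Let $Y\succeq0$, and let $h_1,\dots,h_4$ satisfy $h_i^TYh_j\ge0$ for all $i,j$. Then $Y$ is a sum of matrices $\xi\xi^T$ with $\xi\in\operatorname{Range}(Y)$ and $h_i^T\xi\ge0$ for all $i$.*

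*Proof.* Let $H=(h_1,\dots,h_4)$. Write $Y=GG^T$ and $H^TYH=AA^T$ with $A\ge0$. Append zero columns so that $G$ and $A$ have equally many. Since $(H^TG)(H^TG)^T=AA^T$, there is an orthogonal $U$ with $H^TGU=A$. Take the columns of $GU$. □

**Lemma 2.** *If $Y\succeq0$ has rank at least four, there is a symmetric $Z$, not a multiple of $Y$, with $\operatorname{Range}(Z)\subseteq\operatorname{Range}(Y)$, $Z\ell_1=Z\ell_2=0$ and $J_1\bullet Z=0$.*

*Proof.* The range of $Y$ contains a two-dimensional subspace orthogonal to $\ell_1$ and $\ell_2$. The symmetric matrices with range in this subspace form a three-dimensional space, so a nonzero one satisfies $J_1\bullet Z=0$. Its rank is at most two. □

The second case of the next lemma concerns complementary cuts and goes back to [23]; see also [7]. We include a short proof.

**Lemma 3.** *Let $Y\in\mathcal R_\rho$. If $\operatorname{rank}(Y)\le2$ or $\ell_1^TY\ell_2=0$, then $Y\in\mathcal C_\rho$.*

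*Proof.* The claim is clear for rank at most one. For rank two, $\Pi(Y)\cap B_\rho$ is a segment of positive length. Let $s_1,s_2$ be affine functions that equal, on this segment, the distances to its endpoints. By (1), Lemma 1 applies to $\ell_1,\ell_2,s_1,s_2$. Each resulting $\xi$ is a nonnegative multiple of some $\hat x$ with $x$ in the segment and in $P$. Hence $Y\in\mathcal C_\rho$.

For the second case, it suffices to show that a matrix $Y$ on an extreme ray of the closed pointed cone $\{Y\in\mathcal R_\rho:\ell_1^TY\ell_2=0\}$ has rank at most two.

Suppose that $\zeta:=Y\ell_1$ is a nonzero boundary point of $L_\rho$. Then $\ell_1^T\zeta>0$ and $\ell_2^T\zeta=0$. Both $\zeta\zeta^T/\ell_1^T\zeta$ and $Y-\zeta\zeta^T/\ell_1^T\zeta$ lie in the cone, so $Y$ has rank one. The same argument applies to $Y\ell_2$.

Otherwise each $Y\ell_i$ is zero or interior to $L_\rho$. Then $Y\pm Z$ lies in the cone for every small symmetric $Z$ with $\operatorname{Range}(Z)\subseteq\operatorname{Range}(Y)$ and $J_\rho\bullet Z=\ell_1^TZ\ell_2=0$. For rank at least three these conditions define a space of dimension at least four, contrary to extremality. □

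We can now determine the accuracy of the SOC-RLT relaxation.

**Theorem 1.** *For any two cuts, $\mathcal R_1\subseteq\mathcal C_2$. For every $n\ge2$ and $1\le\rho<2$, there are two cuts for which $\mathcal R_1\not\subseteq\mathcal C_\rho$.*

*Proof.* Let $Y$ generate an extreme ray of $\mathcal R_1$. By Lemmas 2 and 3, we may assume that $Y$ has rank three. The plane $\Pi:=\Pi(Y)$ meets $B_1$ in a disc $D$ with center $x^0$ and radius $a>0$, where $\|x^0\|^2+a^2=1$.

Circumscribe an equilateral triangle about $D$. Let $s_0,s_1,s_2$ be affine functions giving the signed distances in $\Pi$ to its sides, so that $s_0+s_1+s_2=3a$ on $\Pi$. Since $(Y\ell_1)_0\ge0$, Proposition 1 shows that $\ell_1\ge0$ somewhere in $D$.

If $\ell_1$ is constant on $\Pi$, put $h:=s_0$. Otherwise scale $\ell_1$ and rotate the triangle so that $s_0-\ell_1$ is constant on $\Pi$, and let $h$ be whichever of $s_0,\ell_1$ is smaller there. In both cases $h\ge0$ implies $s_0\ge0$ and $\ell_1\ge0$ on $\Pi$. Also $s_0-h$ is a constant in $[0,2a]$, so $h+s_1+s_2$ is a positive constant on $\Pi$.

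By (1), Lemma 1 applies to $h,\ell_2,s_1,s_2$. Each resulting $\xi$ has $\xi_0\ge0$. If $\xi_0=0$, then $s_1^T\xi=s_2^T\xi=0$, and so $\xi=0$. Each nonzero $\xi$ is therefore a positive multiple of some $\hat x$ with $x$ in the triangle and in $P$. For such a point,

$$\|x\|^2=\|x^0\|^2+\|x-x^0\|^2\le\|x^0\|^2+4a^2\le4 .$$

This proves the first assertion.

For the second, choose $d\in(\rho/2,1)$ and $\eta>0$ with $2\sqrt3\rho\eta\le d-\rho/2$. Define

$$\ell_1(x):=x_2+d+\eta x_1,\qquad \ell_2(x):=x_2+d-\eta x_1,$$
$$f(x):=(x_2+d)(\rho-x_2)-\sqrt3\,\eta x_1^2 .$$

We claim that $f\ge0$ on $F_\rho$. On this set, $x_1^2\le(\rho-x_2)(\rho+x_2)$ and $\eta|x_1|\le x_2+d$. If $x_2\le-\rho/2$, then $\sqrt3|x_1|\le\rho-x_2$, which gives the claim. If $x_2>-\rho/2$, then

$$\sqrt3\,\eta x_1^2\le2\sqrt3\rho\eta(\rho-x_2)\le(x_2+d)(\rho-x_2).$$

Now put $b:=d+\frac12$ and $\sigma^2:=\sqrt3\,b/(2\eta)$. Consider the points $z=(0,-d)$, $p=(\sigma,\frac12)$ and $q=(-\sigma,\frac12)$, padded with zeros if $n>2$. For $\theta>0$, let

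$$Y:=\hat z\hat z^T+\tfrac\theta2(\hat p\hat p^T+\hat q\hat q^T).$$

The vectors $Y\ell_1$ and $Y\ell_2$ equal $\theta b\,(1;\pm\frac{\sqrt3}2;\frac12)$ and lie in $L_1$. Also $\ell_1^TY\ell_2=\theta b(b-\frac{\sqrt3}2\eta)>0$, and $J_1\bullet Y>0$ for small $\theta$. Thus $Y\in\mathcal R_1$. But $f\bullet Y=\theta b(\rho-2)<0$, so $Y\notin\mathcal C_\rho$. □

**Corollary 1.** *For any two cuts and any objective, $v(2)\le r(\mathcal R_1)\le v(1)$.*

## 3 TRS with two cuts: moment relaxations

We now reduce the factor from 2 to $1+\varepsilon$. Let $g(x):=1-\|x\|^2$ and $k\ge2$. Consider the linear functionals $\lambda$ on polynomials of degree at most $2k$ that satisfy

$$\lambda(q^2g^{a}\ell_1^{b}\ell_2^{b'})\ge0\qquad(a,b,b'\in\{0,1\}) \tag{2}$$

for every polynomial $q$ for which the argument has degree at most $2k$. Let $\mathcal M_k$ be the set of the corresponding matrices $\lambda(\hat x\hat x^T)$. This is the moment relaxation [15] with products of the constraints included. It is defined by eight linear matrix inequalities of order at most $\binom{n+k}k$, and it contains $\mathcal C_1$.

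For $Y\in\mathcal R_1$, put $\mu_i:=(Y\ell_i)_0\ge0$. If $\mu_i=0$, then $Y\ell_i=0$. Otherwise $Y\ell_i=\mu_i\hat z^i$ for a point $z^i\in B_1$. Define

$$A(Y):=\sqrt{\mu_1\mu_2},\qquad \Delta(Y):=\|z^1-z^2\|,$$

with $\Delta(Y):=0$ when $\mu_1\mu_2=0$. We first show that the error of $Y$ is controlled by $A(Y)$ and $\Delta(Y)$. We then split any point of $\mathcal M_k$ into points of $\mathcal R_1$ for which $\Delta$ is small on average.

Fix $0<\delta\le\frac12$. We say that $Y$ has *defect at most $\nu$* if $Y=\sum_jw_j\hat x^j(\hat x^j)^T$, where

- $w_j\ge0$ and $x^j\in B_{1+\delta}$;
- each $x^j$ lies in $P$ or satisfies $\ell_2(x^j)=0$;
- $\sum_jw_j\max\{0,-\ell_1(x^j)\}\le\nu$.

Matrices in $\mathcal C_{1+\delta}$ have defect zero, and bounds on the defect add when matrices are added.

**Lemma 4.** *Every $Y\in\mathcal R_1$ has defect at most $3\delta^{-3/2}\mu_1(\Delta+2\Delta^2/\delta^2)$, where $\Delta=\Delta(Y)$.*

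*Proof.* If $\mu_1\mu_2=0$, apply Lemma 3. Otherwise scale the cuts so that $\mu_1=\mu_2=1$, which does not affect the assertion. Define a linear map $T$ and a number $\varphi$ by

$$\begin{aligned}
T\xi&:=\xi+\xi_0(\hat z^1-\hat z^2),&\varphi&:=\Delta&&\text{if }\Delta\le\delta,\\
T\xi&:=\xi_0\hat z^1,&\varphi&:=2&&\text{if }\Delta>\delta.
\end{aligned}$$

Then $\varphi\le\Delta+2\Delta^2/\delta^2$. For every $z\in B_1$ we have $T\hat z=\hat y$, where $\|y\|\le1+\delta$ and $\|y-z\|\le\varphi$. Consequently the closed pointed cone

$$\{W\succeq0:\ J_1\bullet W\ge0,\ \ W\ell_2\in L_1,\ \ W\ell_1=TW\ell_2,\ \ \ell_1^TW\ell_2\ge0\} \tag{3}$$

contains $Y$ and is contained in $\mathcal R_{1+\delta}$.

Decompose $Y$ into extreme rays of (3). Terms with $W\ell_2=0$ have defect zero by Lemma 3. The other terms form a convex combination of extreme matrices $W$ normalized so that $W\ell_2=\hat z$ and $W\ell_1=\hat y=T\hat z$. It suffices to show that each such $W$ has defect at most $3\delta^{-3/2}\varphi$.

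Put $a_{ij}:=\ell_i^TW\ell_j$, so that $a_{11},a_{22}>0$. By Lemmas 2 and 3, we may assume that $\operatorname{rank}(W)=3$ and $a_{12}>0$. The values of the cuts at $y$ and $z$ are the numbers $a_{ij}$, so $y,z\in F_{1+\delta}$.

We claim that $\|z\|=1$. The space $V:=\operatorname{Range}(W)$ contains $\hat y$ and $\hat z$, so $T$ maps $V$ into itself. The symmetric matrices $Z$ with range in $V$ form a space of dimension six. On this space, $Z\ell_1=TZ\ell_2$ and $J_1\bullet Z=0$ amount to at most four linear equations. Some solution $Z$ is therefore not a multiple of $W$. If $\|z\|<1$, then $W\pm\theta Z$ lies in (3) for small $\theta$, contrary to extremality. This proves the claim.

Set $\kappa:=a_{12}/a_{22}$ and $W':=W-\hat z\hat z^T/a_{22}$. Then $W'\succeq0$ has rank two, $W'\ell_2=0$, and $J_1\bullet W'=J_1\bullet W\ge0$. Moreover,

$$u:=W'\ell_1=\hat y-\kappa\hat z=(1-\kappa)\hat z+(0;y-z). \tag{4}$$

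We distinguish three cases:

(i) $\kappa\le1-\varphi/\delta$;

(ii) $\kappa>1+\varphi/\delta$;

(iii) $|\kappa-1|\le\varphi/\delta$.

In case (i), (4) gives $u\in L_{1+\delta}$. Thus $W'\in\mathcal R_{1+\delta}$, and Lemma 3 shows that $W$ has defect zero.

In case (ii) we remove $y$ instead of $z$. Set $\kappa':=a_{12}/a_{11}$ and $W'':=W-\hat y\hat y^T/a_{11}$. Then $W''\succeq0$ and $W''\ell_1=0$. Since $\kappa\kappa'\le1$, we have $\kappa'<1$ and $\kappa'\varphi\le\delta(1-\kappa')$. Therefore

$$p:=W''\ell_2=(1-\kappa')\hat z+\kappa'(0;z-y)\in L_{1+\delta}.$$

By Lemma 3, $W$ has defect zero once we show that $J_{1+\delta}\bullet W''\ge0$.

If $\|y\|\ge1$, this follows from $J_1\bullet W''\ge J_1\bullet W\ge0$. If $\|y\|<1$, then $\|y-\kappa z\|\ge\kappa-1$, so $u^TJ_1u\le0$. Both $u$ and $p$ are nonzero, so $\ell_1^Tu>0$ and $\ell_2^Tp>0$. Eliminating $\ell_1$ and $\ell_2$ from $W$ in either order gives the same Schur complement:

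$$W^0:=W'-\frac{uu^T}{\ell_1^Tu}=W''-\frac{pp^T}{\ell_2^Tp}\succeq0 .$$

The first expression gives $J_1\bullet W^0\ge0$. The second, together with $p\in L_{1+\delta}$, then gives $J_{1+\delta}\bullet W''\ge0$.

In case (iii), write

$$W'=a\left[\hat x\hat x^T+\sigma^2(0;e)(0;e)^T\right],$$

where $a,\sigma>0$, $\|e\|=1$ and $\|x\|^2+\sigma^2\le1$. Let $\beta:=\ell_1^T(0;e)$. Comparison with (4) yields

$$a\ell_1(x)=1-\kappa,\qquad a\sigma^2\beta e=(1-\kappa)(z-x)+(y-z).$$

Hence $a|\ell_1(x)|\le\varphi/\delta$ and $a\sigma^2|\beta|\le3\varphi/\delta$.

The line $\Pi(W')$, on which $\ell_2$ vanishes, meets the sphere of radius $1+\delta$ at $x+de$ and $x-d'e$. Choose the sign of $e$ so that $d\ge d'>0$. Since

$$dd'=(1+\delta)^2-\|x\|^2\ge\sigma^2+2\delta,$$

we have $d\ge\sqrt{2\delta}$ and $\sigma^2/d\le d'$. The points $x+de$ and $x-(\sigma^2/d)e$ thus lie in $B_{1+\delta}$. With the respective weights $a\sigma^2/(d^2+\sigma^2)$ and $ad^2/(d^2+\sigma^2)$, they represent $W'$. The defect of $W$ is therefore at most

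$$a|\ell_1(x)|+\frac{a\sigma^2|\beta|}d\le\frac\varphi\delta+\frac{3\varphi}{\delta\sqrt{2\delta}}\le3\delta^{-3/2}\varphi .\qquad\square$$

The next lemma converts the defect into a bound for valid inequalities. The same two numbers $t_1,t_2$ measure both the slack and the possible loss, which is why no additive error will remain.

**Lemma 5.** *Let $f$ be a quadratic function that is nonnegative on $F_{1+2\delta}$, and put*

$$t_i:=\inf\{f(x)/\ell_i(x):x\in F_{1+\delta},\ \ell_i(x)>0\}\in[0,\infty).$$

*Then every $Y\in\mathcal R_1$ satisfies*

$$f\bullet Y\ge\tfrac12(t_1\mu_1+t_2\mu_2)-12\,\delta^{-5/2}\sqrt{t_1t_2}\,A(Y)\left(\Delta(Y)+\frac{2\Delta(Y)^2}{\delta^2}\right).$$

*Proof.* On $F_{1+\delta}$ we have $f\ge\frac12(t_1\ell_1+t_2\ell_2)$.

Next let $x\in B_{1+\delta}$ satisfy $\ell_2(x)=0>\ell_1(x)$. Take any $p\in F_{1+\delta}$ with $\ell_1(p)>0$, and put $\kappa:=|\ell_1(x)|/\ell_1(p)$ and $\beta:=\delta/4$. Since $(1+\delta)(1+\beta)\le(1+2\delta)(1-\beta)$, both $\xi:=\hat x+\kappa\hat p$ and $\xi':=\hat p-\beta\hat x$ are positive multiples of vectors $\hat y$ with $y\in F_{1+2\delta}$. Hence

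$$0\le\beta\,f\bullet\xi\xi^T+\kappa\,f\bullet\xi'\xi'^T=(1+\kappa\beta)\big(\beta f(x)+\kappa f(p)\big).$$

Optimizing over $p$ gives $f(x)\ge-(4/\delta)\,t_1|\ell_1(x)|$.

Apply these two bounds to the decomposition from Lemma 4. Over the points that lie in $P$, the weighted sum of $\ell_1$ is at least $\mu_1$, and that of $\ell_2$ equals $\mu_2$. Thus

$$f\bullet Y\ge\tfrac12(t_1\mu_1+t_2\mu_2)-12\,\delta^{-5/2}\,t_1\mu_1(\Delta+2\Delta^2/\delta^2).$$

Exchanging the cuts gives the same inequality with $t_2\mu_2$ in the last term. Finally, $\min\{t_1\mu_1,t_2\mu_2\}\le\sqrt{t_1t_2}\,A(Y)$. □

The last ingredient is a splitting argument. Reweighting a moment functional by low-degree polynomials, while tracking a potential, is a known technique in sum-of-squares rounding; see [2].

**Lemma 6.** *We have $\mathcal M_k\subseteq\mathcal R_1$. Every $Y\in\mathcal M_k$ is a finite sum of matrices $Y^j\in\mathcal R_1$ with*

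$$\sum_jA(Y^j)\le A(Y),\qquad\sum_jA(Y^j)\Delta(Y^j)^2\le\frac{8A(Y)}{k-1}.$$

*Proof.* Let $Y=\lambda(\hat x\hat x^T)$, and write $Y_p:=\lambda(p\,\hat x\hat x^T)$ for a polynomial $p$. For a unit vector $e$,

$$2(1+e^Tx)=\|x+e\|^2+g(x).$$

A product $p$ of $j$ factors of the form $(1+e^Tx)/2$ is therefore a sum of terms $q^2$ and $q^2g$ of degree at most $2j$. Suppose $j\le k-2$. By (2), $\lambda$ is nonnegative on $ps^2$ for affine $s$, on $pg$, on $p\ell_1\ell_2$, and on $p\ell_i(1+e^Tx)$ for every unit $e$. This says that $Y_p\in\mathcal R_1$. The choice $p=1$ gives the first assertion.

Starting from $p=1$, we build a binary tree with levels $0,\dots,k-1$. At a node $p$ of level at most $k-2$, let $\mu_i,z^i,\Delta$ refer to $Y_p$. Take $e:=(z^1-z^2)/\Delta$, or any unit vector if $\Delta=0$. The children of $p$ are $p\,(1\pm e^Tx)/2$, and their matrices sum to $Y_p$.

If $\mu_1\mu_2=0$, then $A$ vanishes at both children. Otherwise put $b_i:=e^Tz^i$, so that $b_1-b_2=\Delta$. At the children, $\mu_i$ is replaced by $\mu_i(1\pm b_i)/2\ge0$. Their values of $A$ thus sum to $\theta A(Y_p)$, where

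$$\theta=\tfrac12\sqrt{(1+b_1)(1+b_2)}+\tfrac12\sqrt{(1-b_1)(1-b_2)}.$$

The arithmetic-geometric mean inequality gives

$$\theta^2=\tfrac12\Big(1+b_1b_2+\sqrt{(1-b_1^2)(1-b_2^2)}\Big)\le1-\Delta^2/4,$$

and hence $\theta\le1-\Delta^2/8$.

So the total of $A$ decreases from each level to the next by at least one eighth of the total of $A\Delta^2$. The $k-1$ decreases sum to at most $A(Y)$, so one of them is at most $A(Y)/(k-1)$. Take the matrices of the level at which it starts. □

We are now in a position to prove the main result.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $k\ge1+48000\,\varepsilon^{-5}$. In every dimension and for any two cuts,*

$$\mathcal C_1\subseteq\mathcal M_k\subseteq\mathcal C_{1+\varepsilon}.$$

*Proof.* Put $\delta:=\varepsilon/2$, so that $k-1\ge1500\,\delta^{-5}$. Let $Y\in\mathcal M_k$. Since $\mathcal C_{1+\varepsilon}$ is a closed convex cone, it suffices to prove $f\bullet Y\ge0$ for every quadratic $f$ that is nonnegative on $F_{1+\varepsilon}$.

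Split $Y$ as in Lemma 6. By the Cauchy–Schwarz inequality,

$$\sum_jA(Y^j)\Delta(Y^j)\le A(Y)\sqrt{8/(k-1)}.$$

Apply Lemma 5 to each $Y^j$ and add. Since $\mu_1$ and $\mu_2$ are linear in $Y$, we obtain

$$f\bullet Y\ge\tfrac12(t_1\mu_1+t_2\mu_2)-\chi\sqrt{t_1t_2\mu_1\mu_2},$$

where

$$\chi:=12\,\delta^{-5/2}\left(\sqrt{\frac8{k-1}}+\frac{16}{\delta^2(k-1)}\right)\le12\sqrt{\frac8{1500}}+\frac{192\sqrt\delta}{1500}<1 .$$

The arithmetic-geometric mean inequality now gives $f\bullet Y\ge0$. □

**Corollary 2.** *Under the assumptions of Theorem 2, $v(1+\varepsilon)\le r(\mathcal M_k)\le v(1)$ for every objective.*

## 4 TRS with three or more cuts

We now allow any $m\ge3$. What matters is the number of cuts that are active at one point.

### 4.1 Cuts that meet at most in pairs

Suppose that no three cuts are active at a point of $F_1$. By compactness, there is $\gamma\in(0,1]$ such that each point of $F_1$ is within distance $\gamma$ of at most two of the hyperplanes $\{\ell_i=0\}$. Let $q\le m$ be the rank of their normals.

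**Theorem 3.** *Suppose that no three cuts are active at a point of $F_1$, and let $\varepsilon$ and $k$ be as in Theorem 2. Then there is an SDP-representable $(1+\varepsilon)$-exact cone. It is a sum of at most $(8/(\gamma\sqrt\varepsilon))^q$ linear images of two-cut relaxations $\mathcal M_k$.*

*Proof.* After a rotation, $x=(y,w)$ with $y\in\mathbb R^q$, and the cuts depend only on $y$. Put $\eta:=\varepsilon/3$. The projection $\Omega:=\{y:(y,0)\in F_1\}$ of $F_1$ can be covered by balls of radius $\gamma\sqrt\eta/2$ with centers $y^j\in\Omega$. By the usual volume bound, $(1+4/(\gamma\sqrt\eta))^q\le(8/(\gamma\sqrt\varepsilon))^q$ balls suffice.

The ellipsoids

$$E_j:=\{x:\ \|x\|^2+4\|y-y^j\|^2/\gamma^2\le1+\eta\}$$

cover $F_1$. Each contains the point $(y^j,0)\in P$ in its interior, so $E_j\cap P$ has nonempty interior.

Let $E_j^+$ be the dilation of $E_j$ by $1+\eta$ about its center. Its points have the form $(1+\eta)x-\eta x'$ with $x,x'\in E_j$. Since $(1+2\eta)\sqrt{1+\eta}\le1+\varepsilon\le2$, the set $E_j^+$ lies in $B_{1+\varepsilon}$ and in the cylinder $\|y-y^j\|\le\gamma$. In particular, all but at most two cuts hold throughout $E_j^+$.

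Apply Theorem 2 to $E_j$ and these two cuts, after an affine change of variables. For dilation by $1+\eta$ this requires an order $k\ge1+48000\,\eta^{-5}$. **Thus the order in the present theorem is that of Theorem 2 with $\varepsilon/3$ in place of $\varepsilon$**, which is still $O(\varepsilon^{-5})$.

We obtain a cone $\mathcal K_j\subseteq\mathcal C_{1+\varepsilon}$ that contains $\hat x\hat x^T$ for all $x\in E_j\cap P$. The sum of the cones $\mathcal K_j$ is SDP-representable and $(1+\varepsilon)$-exact. □

### 4.2 Three cuts through one point

In this subsection we assume that the cuts define distinct facets of $P$. The obstruction comes from the function

$$h(\eta,b):=(\eta_1-\eta_2-b)^2+4\eta_1\eta_2+\eta_3^2+2\eta_3(M-\eta_1-\eta_2),$$

where $\eta\in\mathbb R^3$, $b\in\mathbb R$, and $M>0$ is a constant. By a *local certificate* for $h$ we mean an identity

$$h(\eta,b)=\sum_l\Big(\sum_{\alpha\in\mathbb Q^3}p_{l,\alpha}(b)\,\eta^\alpha\Big)^2 \tag{5}$$

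that holds for all $\eta>0$ and all $b$ in a neighborhood of 0. Both sums must be finite, and each $p_{l,\alpha}$ must be real analytic in that neighborhood.

**Lemma 7.** *We have $h(\eta,b)\ge0$ for $\eta\ge0$ and $|b|\le M$. However, $h$ has no local certificate.*

*Proof.* Let $S:=\sqrt{(\eta_1-\eta_2-b)^2+4\eta_1\eta_2}$. The triangle inequality gives

$$\eta_1+\eta_2=\|(\eta_1-\eta_2,\,2\sqrt{\eta_1\eta_2})\|\le|b|+S.$$

Hence $h\ge(S-\eta_3)^2+2\eta_3(M-|b|)\ge0$.

Suppose that (5) holds, and fix $b$. If $\alpha$ is a vertex of the convex hull of the exponents with a nonzero coefficient, then $\eta^{2\alpha}$ has a positive coefficient in $h$. We may therefore assume that all exponents satisfy $\alpha\ge0$ and $\alpha_1+\alpha_2+\alpha_3\le1$. In particular, (5) extends by continuity to $\eta\ge0$.

For small $b>0$, take $\eta=(b,0,s)$, so that $h=2s(M-b)+s^2$. Each inner sum in (5) is then a finite sum of powers of $s$ and is $O(\sqrt s)$ as $s\downarrow0$. Dividing by $s$ and passing to the limit gives

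$$2(M-b)=\sum_l\Big(\sum_{0\le a\le1/2}p_{l,(a,0,1/2)}(b)\,b^a\Big)^2 .$$

Expand the right side in rational powers of $b$. With $N(b):=\sum_lp_{l,(0,0,1/2)}(b)^2$, comparison of the coefficients of $b^1$ gives

$$-2=N'(0)+\sum_lp_{l,(1/2,0,1/2)}(0)^2 .$$

For $b<0$, take $\eta=(0,|b|,s)$ and expand in powers of $|b|$. The same argument gives

$$-2=-N'(0)+\sum_lp_{l,(0,1/2,1/2)}(0)^2 .$$

Adding the two equations expresses $-4$ as a sum of squares, a contradiction. □

**Lemma 8.** *Let $n\ge4$, and suppose that three cuts are active at a point of $P$ with $\|x\|<1$. If an SDP-representable $\rho$-exact set exists for some $\rho\ge1$, then $h$ has a local certificate for some $M>0$.*

The proof is in the Appendix. It follows the approach of Scheiderer [18], who derives sums of squares from semidefinite representations. It uses Hahn series and infinitesimal rescaling as in the proof by Bodirsky, Kummer and Thom [6] that the copositive cone of order five is not SDP-representable. Our argument carries the extra variable $b$, along which the feasible set may be enlarged.

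**Theorem 4.** *Let $n\ge4$, and suppose that three facets of $P$ have a common point with $\|x\|<1$. Then no SDP-representable set is $\rho$-exact, whatever the value of $\rho\ge1$.*

*Proof.* Combine Lemmas 7 and 8. □

For example, Theorem 4 applies to the cuts $x_1,x_2,x_3\ge0$ in $\mathbb R^4$. Together with Theorem 3 it gives a characterization, apart from tangential configurations.

**Corollary 3.** *Let $n\ge4$. Assume that the cuts define distinct facets of $P$, and that every face of $P$ that meets $B_1$ also meets its interior. Then the following are equivalent:*

(i) *no three cuts are active at a point of $F_1$;*

(ii) *an SDP-representable $\rho$-exact set exists for every $\rho>1$;*

(iii) *such a set exists for some $\rho>1$.*

## Appendix

We prove Lemma 8 in three steps. Let $\mathcal K$ be SDP-representable and $\rho$-exact.

**Coordinates near the three cuts.** A face of codimension two lies in exactly two facets. Hence some face of codimension three meets the open unit ball. Choose $x^0$ in its relative interior with $\|x^0\|<1$. Since $n\ge4$, there is a direction $d^0\ne0$ parallel to this face.

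Modulo the directions of the face, the tangent cone of $P$ at $x^0$ is a pointed three-dimensional cone. Number three consecutive facets of this cone so that $\ell_3$ is the middle one and $\ell_1,\ell_2$ are its neighbors. Their normals are linearly independent. We can thus choose directions $d^1,d^2,d^3$ and an affine function $\omega$ such that

$$x(w,y):=x^0+wd^0+y_1d^1+y_2d^2+y_3d^3$$

satisfies $\ell_i(x(w,y))=y_i$ for $i=1,2,3$, and $\omega(x(w,y))=w$.

The directions $d^1$ and $d^2$ generate the edges of the middle facet, and each edge lies in exactly two facets. Any other cut active at $x^0$ therefore takes the form $b_1y_1+b_2y_2+b_3y_3$ with $b_1,b_2>0$. It follows that, for some $\theta>0$,

$$x(w,y)\in F_1\quad\text{whenever}\quad w,\ y_1,\ y_2,\ y_3/y_1\in(0,\theta). \tag{6}$$

Put $M:=1+\max_{F_\rho}|\omega|$. For $w_0\in(0,1)$ and $\tau\in\mathbb R^3$ with $\tau>0$, define

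$$f_{w_0,\tau}(x):=h\Big(\Big(\frac{\ell_1(x)}{\tau_1},\frac{\ell_2(x)}{\tau_2},\frac{\ell_3(x)}{\tau_3}\Big),\ \omega(x)-w_0\Big).$$

By Lemma 7 this quadratic is nonnegative on $F_\rho$. Hence $f_{w_0,\tau}\bullet Y\ge0$ for all $Y\in\mathcal K$.

**Duality.** Write $\mathcal K=\pi(\mathcal S)$, where $\pi$ is linear and $\mathcal S$ is an affine section of a positive semidefinite cone. After restricting to a face of that cone, we may assume that $\mathcal S$ contains a positive definite matrix. We also append a diagonal entry fixed at 1, to absorb constants. As in [11], the inclusion $\mathcal C_1\subseteq\mathcal K$ and strong duality give:

(a) for every $x\in F_1$, there is $Z\in\mathcal S$ with $\pi(Z)=\hat x\hat x^T$;

(b) for all $w_0\in(0,1)$ and $\tau>0$, there is a square matrix $G$ with $f_{w_0,\tau}\bullet\pi(Z)=GG^T\bullet Z$ for all $Z\in\mathcal S$.

The Tarski transfer principle [3] states that a first-order statement with parameters in a real closed field has the same truth value in every real closed extension. It applies to (6), (a) and (b).

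**Passing to leading terms.** Let $\mathbb K$ be the real closed field of germs, as $w\downarrow0$, of real semialgebraic functions of $w$ [3]. Each germ has an analytic representative on some interval $(0,\bar w)$.

Let $\mathbb F$ be the field of Hahn series $\sum_{\alpha\in\mathbb Q^3}c_\alpha\tau^\alpha$, with coefficients in $\mathbb K$ and well-ordered support. We order $\mathbb Q^3$ lexicographically so that the indeterminates $\tau_1,\tau_2$ and the ratio $\tau_3/\tau_1$ are infinitesimal. Let $\mathbb F_0$ be the subfield of series with real coefficients. Both fields are real closed; see [6, Section 2]. The *leading term* of a nonzero series is the one with the least exponent.

By (6) and (a), the point $x(w,\tau)$ has a lift $Z=VV^T$ over $\mathbb F$. The real span of the entries of $V$ is finite-dimensional. Filtering this span by least exponent, and choosing a basis of each successive quotient, gives a basis $u_1,\dots,u_N$ whose leading terms $c_j(w)\tau^{\alpha_j}$ are linearly independent over $\mathbb R$. Choose $\bar w\in(0,1)$ so that all $c_j$ are analytic on $(0,\bar w)$, and fix a real number $w_0\in(0,\bar w)$.

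Apply (b) over $\mathbb F_0$ to $w_0$ and the indeterminates $\tau$. This gives a matrix $G$ over $\mathbb F_0$. By transfer, the identity in (b) also holds for the points of $\mathcal S$ over $\mathbb F$.

For real $\eta>0$, the substitution $\tau^\alpha\mapsto\eta^\alpha\tau^\alpha$ defines an order-preserving automorphism $\sigma_\eta$ of $\mathbb F$ that fixes $\mathbb K$. Hence $\sigma_\eta(Z)$ is a lift of $x(w,(\eta_1\tau_1,\eta_2\tau_2,\eta_3\tau_3))$. Evaluating the identity in (b) at this lift gives

$$h(\eta,w-w_0)=\|G^T\sigma_\eta(V)\|_F^2=\sum_l\Big(\sum_ja_{lj}\,\tau^{-\alpha_j}\sigma_\eta(u_j)\Big)^2. \tag{7}$$

Here the coefficients $a_{lj}\in\mathbb F_0$ do not depend on $\eta$ and are not all zero. The series $\tau^{-\alpha_j}\sigma_\eta(u_j)$ has leading term $c_j(w)\eta^{\alpha_j}$, with exponent zero.

Let $\nu$ be the least exponent occurring in any $a_{lj}$, and let $\bar a_{lj}\in\mathbb R$ be the coefficient of $\tau^\nu$ in $a_{lj}$. The coefficient of $\tau^{2\nu}$ on the right of (7) is

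$$\sum_l\Big(\sum_j\bar a_{lj}\,c_j(w)\,\eta^{\alpha_j}\Big)^2. \tag{8}$$

The leading terms of the $u_j$ are linearly independent, and so are distinct monomials in $\eta$. Hence (8) is nonzero for some $\eta$. The left side of (7) lies in $\mathbb K$, so $\nu=0$, and (8) equals $h(\eta,w-w_0)$ for every $\eta>0$.

For each $\eta$, this is an equality of germs as $w\downarrow0$. Both sides are analytic on $(0,\bar w)$, so they agree on that whole interval. Substituting $w=w_0+b$ yields a local certificate (5). □
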